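# Distributed Bayesian Detection with Unknown Byzantine Strategies: Secret Thresholds and a Sharp Factor of Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed Bayesian detection from one-bit reports when the fusion center (FC) does not know how the Byzantines falsify their bits. Observations are conditionally i.i.d., and each of the $N$ nodes is Byzantine independently with a known probability $\alpha<1/2$. The attacker sees local decisions, but neither the local thresholds nor the raw observations. Let $C^*$ be the optimal worst-case error exponent of an FC that is told the flipping probabilities. Without this information, identical thresholds can give exponent zero. We show that three secretly assigned thresholds give error probability at most $e^{-NC^*/4}$ for every $N$, even if the Byzantines collude and know the true hypothesis. For every $\alpha\in(0,1/2)$, we construct observation models showing that the constant $1/4$ cannot be increased, even with arbitrary one-bit local rules. We also determine the exact minimax exponent, show that three local rules always attain it, and find the Byzantine fractions that one, two and three thresholds can tolerate.

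## I. Introduction

In a distributed detection network, each node compresses its observation to one bit and an FC combines the bits into a global decision. Compromised nodes, called Byzantines, may falsify their bits. The harm they cause depends on their number and on what the FC knows about their behavior.

Kailkhura, Han, Brahma and Varshney [1] classified the Bayesian version of this problem by which party knows the other's strategy. They solved the case of a strategy-aware FC. For an FC that does not know the attack, they fixed the majority rule and analyzed it under an additional restriction on $\alpha$. We ask how well the best uninformed FC can do.

The answer rests on an assumption already made in [1]: the Byzantines do not know the local thresholds. With identical thresholds this secrecy gives the FC nothing. With thresholds that differ across nodes, it lets the FC recover a quarter of the strategy-aware exponent, and in general no more.

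### A. Related Work

Marano, Matta and Tong [3] found the blinding fraction for Byzantines that know the true hypothesis. It is the fraction at which two contamination classes in the sense of Huber [4] begin to overlap, and it reappears below as the critical power for one threshold. Abrardo et al. [5] treated an unknown flipping probability as a game and computed equilibria numerically. Tsitsiklis [6] showed that identical local rules are asymptotically optimal for two simple hypotheses. An unknown attack makes the hypotheses composite, so that result does not apply.

The devices we use are known. Zhang et al. [7] modified the quantization to make attack parameters identifiable in an estimation problem. Quan et al. [8] used reference sensors to estimate attack parameters in sparse signal detection, and compared their detectors with an informed benchmark by simulation. Masking bits with a secret key is a standard tool against adversarial channels [9].

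Tests between convex sets of distributions are studied in [10], [11], and we use the first-order optimality argument found there. Modak et al. [12] studied Chernoff–Stein exponents for adversarial channels when the transmitter and detector share secret randomness. Our formula (5) is a Bayesian counterpart of their max–min expression. To our knowledge, no earlier work bounds the loss from not knowing the attack in this model by a universal constant.

### B. Main Contributions

Our benchmark comes from the following result.

**Theorem 1** ([1]; see [2] for the asymptotic version). *Suppose that $\alpha\le1/2$, all nodes use the same threshold, and the FC uses the optimal fusion rule for the attack in force. Then the flipping probabilities $(P_{1,0},P_{0,1})=(1,1)$ maximize the probability of error.*

Let $C^*$ be the resulting error exponent at the best threshold. For the model of Section II, with $0<\alpha<1/2$ and an FC that does not know the attack, we prove the following.

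- Three secret thresholds always achieve exponent $C^*/4$. For each $\alpha$, no larger constant holds for all observation models (Theorem 4). This is the main result.
- Three local rules attain the exact minimax exponent (Theorem 3). If the log-likelihood ratio is bounded, two thresholds fail beyond an explicit fraction smaller than $1/2$ (Theorem 2).
- With threshold rules, the minimax exponent divided by $C^*$ tends to $(2-\Delta)^{-2}$ as $\alpha\to1/2$, where $\Delta$ is the total variation distance between the observation laws. A majority rule that does not depend on $\alpha$ attains this limit (Theorem 5).
- If nodes may secretly complement their decisions and the best threshold has $P_f\le1/2\le P_d$, there is no loss (Theorem 6).

Section II gives the model, and Section III finds the critical powers. Section IV derives the minimax exponent, which Section V compares with $C^*$. Sections VI and VII treat the majority rule and secret complementation. Section VIII concludes.

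## II. Distributed Detection with Secret Local Rules

The hypotheses $H_0,H_1$ have priors $P_0,P_1>0$. Given the hypothesis, the observations $y_1,\dots,y_N$ are i.i.d. Their two possible laws are distinct and mutually absolutely continuous, with likelihood ratio $\ell$. Each node is Byzantine with probability $\alpha\in(0,1/2)$, independently of everything else. We write
$$\eta=1-2\alpha,\qquad \sigma^2=\alpha(1-\alpha).$$

### A. Operation of the Nodes

A local rule maps $y_i$ to a bit $v_i$, possibly with private randomization. We identify it with its operating point $q=(q_0,q_1)$, where $q_k=P(v_i=1\mid H_k)$. In the notation of [1], $q=(P_f,P_d)$.

Let $\mathcal R$ be the set of operating points of likelihood ratio tests, with randomization allowed at ties. It is the graph of a continuous concave function joining $\mathbf 0=(0,0)$ to $\mathbf 1=(1,1)$. These endpoints correspond to the thresholds $\infty$ and $0$, and nodes that use them are called *reference nodes*. By the Neyman–Pearson lemma, the set $\mathcal A$ of all operating points is the convex hull of $\mathcal R$ and its image under the reflection $q\mapsto\mathbf 1-q$. Put
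$$\Delta=\max_{q\in\mathcal R}(q_1-q_0),\qquad M=\operatorname{ess\,sup}\max\{\ell,1/\ell\}\in(1,\infty].$$

Node $i$ sends a bit $u_i$, and $u_i=v_i$ if the node is honest. We consider two classes of attacks.

A *flipping attack* is the attack of [1]. Each Byzantine independently changes 0 to 1 with probability $P_{1,0}$, and 1 to 0 with probability $P_{0,1}$. If $v_i=1$ with probability $p$, then $u_i=1$ with probability
$$W(p)=a(1-p)+(1-b)p,\qquad (a,b)=(\alpha P_{1,0},\alpha P_{0,1})\in[0,\alpha]^2 .$$
Let $\mathcal W$ be the set of these affine maps. Each has slope $\kappa=1-a-b\ge\eta>0$. The parameters of a second map $W'$ are written $a',b',\kappa'$. The attack $(1,1)$ gives $W^*(p)=\alpha+\eta p$.

In a *general attack*, the Byzantine reports are any randomized function of the true hypothesis, the set of Byzantines and all the decisions $v_1,\dots,v_N$.

Our performance guarantees hold against general attacks. Our impossibility results use only flipping attacks.

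### B. Hypothesis Testing at the Fusion Center

Let $\mathcal Q\subseteq\mathcal A$ be nonempty and compact. A *design on $\mathcal Q$* consists of a random assignment $\mathbf T=(T_1,\dots,T_N)\in\mathcal Q^N$ of local rules and a fusion rule based on $(\mathbf T,\mathbf u)$. The assignment is independent of the hypothesis, the observations and the set of Byzantines. The attacker knows the design, but not the realization of $\mathbf T$. The probability of error is $P_E=P_0Q_F+P_1(1-Q_D)$, where $Q_F$ and $Q_D$ are the global false alarm and detection probabilities.

For $0<s<1$ and $x,y\in[0,1]$, define
$$h_s(x,y)=x^{1-s}y^s+(1-x)^{1-s}(1-y)^s,\qquad c_s=-\ln h_s .$$
The Chernoff information is $C=\sup_s c_s$. We use the following standard facts.

The function $h_s$ is concave in $(x,y)$. The function $c_s$ is convex in $(x,y)$, concave in $s$ and nonnegative, and it vanishes exactly when $x=y$. Consequently,
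$$c_s(x',y')\ge c_s(x,y)\quad\text{if } x'\le x\le y\le y'. \tag{1}$$
For every affine $V:[0,1]\to[0,1]$, data processing gives
$$c_s(V(x),V(y))\le c_s(x,y). \tag{2}$$
If $m_1\le z(1-z)\le m_2$ for all $z$ between $x$ and $y$, then
$$\frac{s(1-s)(x-y)^2}{2m_2}\le c_s(x,y)\le\frac{s(1-s)(x-y)^2}{2m_1}. \tag{3}$$
Indeed, for $x,y\in(0,1)$, the value $c_s(x,y)$ is the minimum of $(1-s)D(r\|x)+sD(r\|y)$ over $r$ between $x$ and $y$, where $D(r\|x)=\int_x^r\frac{r-z}{z(1-z)}\,dz$. The lower bound extends to the boundary by continuity.

By Theorem 1 and Chernoff's theorem, the strategy-aware exponent is
$$C^*=\max_{q\in\mathcal R}C\big(W^*(q_0),W^*(q_1)\big)\in(0,\infty). \tag{4}$$
By convexity and reflection symmetry, the maximum over $\mathcal A$ is the same. Inequality (11) in Appendix A shows that no design has a larger exponent against $W^*$. Thus secret rules do not improve the benchmark.

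### C. Two Reductions

Call a pair $(W,W')\in\mathcal W^2$ *saturated* if $\max\{a,a'\}=\max\{b,b'\}=\alpha$.

**Lemma 1.** *For each $(W,W')\in\mathcal W^2$, exactly one saturated pair has the same affine map $W'^{-1}\circ W$. It equals $(V\circ W,V\circ W')$ for an affine $V:[0,1]\to[0,1]$.*

*Proof.* Let $\bar a=\max\{a,a'\}$ and $\bar b=\max\{b,b'\}$. Let $V$ be the affine map with $V(\bar a)=\alpha$ and $V(1-\bar b)=1-\alpha$. Its slope $\eta/(1-\bar a-\bar b)$ lies in $(0,1]$. Hence $V(0)\ge\alpha-\bar a\ge0$ and $V(1)\le1-\alpha+\bar b\le1$. It follows that $(V\circ W,V\circ W')$ belongs to $\mathcal W^2$ and is saturated.

Two pairs with the same $W'^{-1}\circ W$ differ by composition with an increasing affine map of $\mathbb R$. If both are saturated, that map fixes $\alpha$ and $1-\alpha$, so it is the identity. ∎

By (2), passing to the saturated pair does not increase $c_s(W(q_0),W'(q_1))$ for any $q$ or $s$.

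**Lemma 2.** *Let the $T_i$ be i.i.d. on a finite set. Fix $k\in\{0,1\}$ and a function $f\ge0$. If $\mathbb E[f(T_1,u_1)\mid H_k]\le\rho$ under every flipping attack, then under every general attack*
$$\mathbb E\Big[\prod_{i=1}^N f(T_i,u_i)\,\Big|\,H_k\Big]\le\rho^N .$$

*Proof.* Work under $H_k$ and put $g(v,u)=\mathbb E[f(T_1,u)\mid v_1=v]$. Condition on $\mathbf v$, the set of Byzantines and the attacker's randomness. Then $\mathbf u$ is fixed, and the $T_i$ are independent, each with its conditional law given $v_i$. The expectation in question therefore equals $\mathbb E\prod_i g(v_i,u_i)$.

This product is largest when each Byzantine sends a maximizer of $g(v_i,\cdot)$. That strategy is a deterministic flipping attack. Under it, the factors are independent and each has mean at most $\rho$. ∎

## III. Critical Power Against an Uninformed Fusion Center

Call $\mathcal Q$ *confusable* if some $W,W'\in\mathcal W$ satisfy $W(q_0)=W'(q_1)$ for all $q\in\mathcal Q$. In that case $(\mathbf T,\mathbf u)$ has the same law under $(H_0,W)$ as under $(H_1,W')$. If the FC decides $H_1$ with probability $p$ under this law, one of the two attacks forces
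$$P_E\ge\max\{P_0p,\;P_1(1-p)\}\ge P_0P_1$$
for every $N$. If $\mathcal Q$ is not confusable, Theorem 3 below gives an exponentially small error.

**Theorem 2.** *Let $0<\alpha<1/2$. Some set of at most $k$ points of $\mathcal R$ is not confusable if and only if $\alpha<\alpha_k$, where*
$$\alpha_1=\frac{\Delta}{1+\Delta},\qquad \alpha_2=\frac{M-1}{2M-1},\qquad \alpha_k=\frac12\quad(k\ge3).$$
*For $M=\infty$, the value of $\alpha_2$ is $1/2$.*

*Proof.* *One threshold.* This is the overlap computation of [3], [4]. As $W$ varies, $W(p)$ fills the interval $[(1-\alpha)p,\ \alpha+(1-\alpha)p]$. So $\{q\}$ is confusable exactly when $\alpha\ge(1-\alpha)(q_1-q_0)$. Maximizing over $q$ gives $\alpha_1$.

*Three thresholds.* A confusable set lies on the graph of the affine map $W'^{-1}\circ W$. If $q_1>q_0$, the points $\mathbf 0,q,\mathbf 1$ are not collinear.

*Two thresholds.* Let $p\mapsto c+mp$ be the line through two distinct points of $\mathcal R$. Its slope is an average of $\ell$, so it is positive, finite and in $[1/M,M]$. Concavity gives $c\ge0$ and $c+m\ge1$. The lower of the two points has $q_1<1$, so $c<1$.

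By Lemma 1, the two points are confusable exactly when a saturated pair satisfies $W(p)=W'(c+mp)$ for all $p$. Evaluating at $p=0$ and $p=1$, this means
$$a=a'+\kappa'c,\qquad b'=b+\kappa'(c+m-1).$$
Saturation forces $a=b'=\alpha$, and then $\kappa'=1-a'-b'$ gives $\kappa'=\eta/(1-c)$. The resulting $a'$ and $b$ are at most $\alpha$. They are both nonnegative if and only if
$$\frac{1-\alpha}{\eta}\ge\frac{\max\{1,m\}}{1-c}.$$

We claim that the supremum of the right side over all chords is $M$. At either endpoint $q$ of the chord, $1-c=(1-q_1)+mq_0$. Suppose $M<\infty$. From $1-q_1\ge(1-q_0)/M$ and $m\ge1/M$ we get $1-c\ge1/M$. From $m\le M$ and $q_0\ge q_1/M$ we get $1-c\ge m/M$. So the supremum is at most $M$.

Conversely, short chords from $\mathbf 0$ have $c=0$ and $m\to\operatorname{ess\,sup}\ell$. Short chords to $\mathbf 1$ have $1-c=m\to\operatorname{ess\,inf}\ell$. This proves the claim, also for $M=\infty$. Hence all two-point sets are confusable exactly when $(1-\alpha)/\eta\ge M$, that is, when $\alpha\ge\alpha_2$. ∎

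Secrecy is essential here. A Byzantine that knew its own rule could use the one-threshold attack for that rule. The error floor $P_0P_1$ would then hold for every design once $\alpha\ge\alpha_1$.

## IV. Optimal Design without the Knowledge of Attacking Strategies

Define
$$E_s(\mathcal Q)=\min_{W,W'\in\mathcal W}\ \max_{q\in\mathcal Q}\ c_s\big(W(q_0),W'(q_1)\big),\qquad E(\mathcal Q)=\max_{0<s<1}E_s(\mathcal Q). \tag{5}$$
Choosing $W=W'=W^*$ gives $E_s\le C^*$ and, by (3), $E_s\le s(1-s)/(2\sigma^2)$. Also, $e^{-E_s}$ is a max–min of the continuous function $h_s$ over compact sets, so it is continuous in $s$. Thus all extrema in (5) are attained. In particular, $E(\mathcal Q)>0$ exactly when $\mathcal Q$ is not confusable.

A pair of attacks has four parameters. Lemma 1 reduces them to two, and this limits the number of rules needed.

**Lemma 3.** *For each $s\in(0,1)$, some $\mathcal Q'\subseteq\mathcal Q$ with at most three points has $E_s(\mathcal Q')=E_s(\mathcal Q)$.*

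*Proof.* Fix $t<E_s(\mathcal Q)$. The sets
$$S_q=\{(W,W')\in\mathcal W^2:\ c_s(W(q_0),W'(q_1))\le t\},\qquad q\in\mathcal Q,$$
are compact and convex, and their intersection is empty. Consider
$$\Phi(W,W')=\Big(\frac{a-a'}{\kappa'},\ \frac{\kappa}{\kappa'}\Big),$$
the intercept and slope of $W'^{-1}\circ W$. This map is linear-fractional with a positive denominator, so each $\Phi(S_q)$ is a compact convex subset of the plane.

If all these images had a common point, the unique saturated pair over that point would lie in every $S_q$, by Lemma 1 and (2). So they have no common point. By Helly's theorem, some three of the images, not necessarily distinct, have empty intersection. The same then holds for the corresponding sets $S_q$, so this triple has $E_s>t$.

Finally, $E_s$ of a triple is continuous on the compact set $\mathcal Q^3$. Its maximum exceeds every $t<E_s(\mathcal Q)$, and therefore equals $E_s(\mathcal Q)$. ∎

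**Theorem 3.** *Let $0<\alpha<1/2$, and let $\mathcal Q\subseteq\mathcal A$ be nonempty and compact.*

*(i) For every $N$, there is a design with $T_i$ i.i.d. on at most three points of $\mathcal Q$ such that $P_E\le e^{-NE(\mathcal Q)}$ under every general attack.*

*(ii) For every sequence of designs on $\mathcal Q$, the supremum of $P_E$ over flipping attacks is at least $e^{-NE(\mathcal Q)-o(N)}$.*

*Proof.* Part (ii) is proved in Appendix A. For (i), choose $s$ attaining (5), take the points $q^j$ from Lemma 3, and put $\rho=e^{-E(\mathcal Q)}$.

Assign rule $q^j$ with probability $w_j$. Let $\mu_W$ be the law of $(T_1,u_1)$ under $(H_0,W)$, and $\nu_{W'}$ its law under $(H_1,W')$. The function
$$F(w;W,W')=\sum_jw_j\,h_s\big(W(q^j_0),W'(q^j_1)\big)=\sum_{j,u}\mu_W(q^j,u)^{1-s}\,\nu_{W'}(q^j,u)^s$$
is continuous, linear in $w$ and concave in $(W,W')$. By the minimax theorem, some $w$ has $\max_{W,W'}F=\rho$. Fix this $w$ and discard rules of weight zero. By Lemma 1, the maximum is attained at a saturated pair. Let $\mu,\nu$ be the laws for that pair.

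Both laws are strictly positive. Saturation prevents them from vanishing at the same point. If exactly one vanished at some point, we could move the pair a fraction $\varepsilon$ of the way to $(W^*,W^*)$. That term of $F$ would gain at least a constant times $\varepsilon^{\max\{s,1-s\}}$. By concavity, the other terms would lose at most $\varepsilon$ in total. This contradicts maximality for small $\varepsilon$.

Put $\varphi=\ln(\nu/\mu)$. The first-order conditions at the maximum are
$$\sum\mu_W\,e^{s\varphi}\le\rho,\qquad \sum\nu_{W'}\,e^{-(1-s)\varphi}\le\rho\qquad\text{for all }W,W'\in\mathcal W .$$
Let the FC decide $H_1$ when $\sum_i\varphi(T_i,u_i)\ge0$. Lemma 2 and Markov's inequality give $Q_F\le\rho^N$ and $1-Q_D\le\rho^N$ under every general attack. ∎

## V. Comparison with the Strategy-Aware Fusion Center

To bring the two hypotheses closer than $W^*$ does, the attacker must use maps $W\ne W'$. Reference nodes expose the difference between these maps. The next lemma shows that one of the three rules always retains a quarter of the divergence.

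**Lemma 4.** *For every $q\in\mathcal R$ with $q_0<q_1$ and every $s\in(0,1)$,*
$$E_s(\{\mathbf 0,q,\mathbf 1\})\ \ge\ \tfrac14\,c_s\big(W^*(q_0),W^*(q_1)\big).$$

*Proof.* Denote the left side by $J$, and let $(W,W')$ be a saturated pair attaining it. Put
$$\gamma=\frac1\sigma\sqrt{\frac{s(1-s)}2},\qquad d=\frac{\sqrt J}{\gamma}.$$
The reference rules give $c_s(a,a')\le J$ and $c_s(1-b,1-b')\le J$. On $[0,\alpha]$ and on $[1-\alpha,1]$ we have $z(1-z)\le\sigma^2$. So (3) gives $|a-a'|\le d$ and $|b-b'|\le d$. By saturation, all four parameters lie in $[\alpha-d,\alpha]$. Define
$$x(t)=W^*(q_0)+tq_0,\qquad y(t)=W^*(q_1)-t(1-q_1).$$
The bounds on the parameters yield
$$W(q_0)\le x(d),\qquad W'(q_1)\ge y(d). \tag{6}$$

Let $\tau$ be the smaller of $d$ and the time at which $x(t)$ meets $y(t)$. On $[0,\tau]$, put $\psi(t)=\sqrt{c_s(x(t),y(t))}$. If the two points meet at $\tau$, then $\psi(\tau)=0$. Otherwise $\tau=d$, and (1) and (6) give $\psi(\tau)^2\le c_s(W(q_0),W'(q_1))\le J$. In both cases $\psi(\tau)\le\sqrt J$.

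Appendix B shows that
$$-\psi'(t)\le\gamma\qquad(0\le t<\tau). \tag{7}$$
Therefore $\psi(0)\le\psi(\tau)+\gamma d\le2\sqrt J$. Squaring proves the lemma. ∎

**Theorem 4.** *Let $0<\alpha<1/2$.*

*(i) For every observation model of Section II,*
$$\tfrac14C^*\le E(\mathcal R)\le E(\mathcal A)\le C^* .$$
*A design using only the threshold that attains (4) and the thresholds $0$ and $\infty$ has $P_E\le e^{-NC^*/4}$ for every $N$ and every general attack.*

*(ii) For binary observations with $P(y=1\mid H_0)=\varepsilon$ and $P(y=1\mid H_1)=2\varepsilon$,*
$$\lim_{\varepsilon\to0}\frac{E(\mathcal A)}{C^*}=\frac14 .$$
*Hence the constant in (i) cannot be increased, even if all one-bit rules are allowed and the attacker uses only flipping attacks.*

*Proof.* For (i), apply Lemma 4 to the $q$ and $s$ that attain (4). Then apply Theorem 3(i) to $\{\mathbf 0,q,\mathbf 1\}$. The other inequalities follow from (5).

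For (ii), the set $\mathcal A$ is the parallelogram with vertices $\mathbf 0$, $(\varepsilon,2\varepsilon)$, $\mathbf 1$ and $(1-\varepsilon,1-2\varepsilon)$. By (3),
$$C^*\ge c_{1/2}(\alpha+\eta\varepsilon,\ \alpha+2\eta\varepsilon)=(1+o(1))\frac{\eta^2\varepsilon^2}{8\sigma^2}.$$
Take $W=W^*$, and let $W'$ have $a'=b'=\alpha-\eta\varepsilon/2$. This is admissible for small $\varepsilon$, and
$$W'(0)-W(0)=-\frac{\eta\varepsilon}2,\qquad W'(2\varepsilon)-W(\varepsilon)=\frac{\eta\varepsilon}2+2\eta\varepsilon^2 .$$
All four probabilities here tend to $\alpha$. So at the first two vertices, (3) gives
$$c_s\big(W(q_0),W'(q_1)\big)\le(1+o(1))\frac{\eta^2\varepsilon^2}{32\sigma^2}$$
uniformly in $s$. Both maps commute with $p\mapsto1-p$, so the bound also holds at the other two vertices. By convexity it holds on all of $\mathcal A$. Thus $E(\mathcal A)\le(1/4+o(1))C^*$, and (i) gives the limit. The last assertion follows from Theorem 3(ii). ∎

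An uninformed FC with $4N$ nodes therefore meets the Chernoff bound $e^{-NC^*}$ of a strategy-aware FC with $N$ nodes. No smaller multiple works for all models and all $N$.

## VI. Majority Fusion Rule with Reference Nodes

The design in Theorem 4 comes from a convex program that involves $\alpha$. We now give an explicit design that does not involve $\alpha$.

Choose $q=(P_f,P_d)\in\mathcal R$ with $P_d-P_f=\Delta$. Independently for each node, assign the rules $q$, $\mathbf 0$ and $\mathbf 1$ with probabilities
$$\frac1{2-\Delta},\qquad\frac{1-P_d}{2-\Delta},\qquad\frac{P_f}{2-\Delta}. \tag{8}$$
The FC counts $u_i$ as the vote of a node with rule $q$, and $1-u_i$ as the vote of a reference node. It decides by majority, breaking ties arbitrarily.

**Lemma 5.** *Put $\zeta=\eta\Delta/(2-\Delta)$. For every $\alpha\in(0,1/2)$, every $N$ and every general attack, this design has $P_E\le(1-\zeta^2)^{N/2}$.*

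*Proof.* Under a flipping attack, a vote is wrong under $H_0$ with probability
$$\frac{W(P_f)+(1-P_d)(1-a)+P_fb}{2-\Delta}=\frac{1-\Delta+a\Delta}{2-\Delta}.$$
Under $H_1$, it is wrong with probability
$$\frac{1-W(P_d)+(1-P_d)a+P_f(1-b)}{2-\Delta}=\frac{1-\Delta+b\Delta}{2-\Delta}.$$
Both are at most $\beta=(1-\zeta)/2$.

Under either hypothesis, let $f$ equal $\sqrt{(1-\beta)/\beta}$ for a wrong vote and $\sqrt{\beta/(1-\beta)}$ for a correct vote. Its mean is at most $2\sqrt{\beta(1-\beta)}=\sqrt{1-\zeta^2}$. An error requires at least $N/2$ wrong votes, and hence $\prod_if(T_i,u_i)\ge1$. Lemma 2 and Markov's inequality finish the proof. ∎

**Theorem 5.** *For every fixed observation model of Section II,*
$$\lim_{\alpha\uparrow1/2}\frac{E(\mathcal R)}{C^*}=\frac1{(2-\Delta)^2},$$
*and the design (8) attains this limiting ratio.*

*Proof.* By (3),
$$\frac{\eta^2\Delta^2}{2}\le C^*\le\frac{\eta^2\Delta^2}{8\sigma^2}. \tag{9}$$
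By Lemma 5, the design has exponent at least $\zeta^2/2$. By Theorem 3(ii), its worst-case exponent is at most $E(\mathcal R)$.

For an upper bound, let $\alpha$ be large enough that $\zeta<\alpha$. Take $(a,b)=(\alpha,\alpha-\zeta)$ and $(a',b')=(\alpha-\zeta,\alpha)$. On $\mathcal R$ we have $0\le q_1-q_0\le\Delta$. Since $(\eta+\zeta)\Delta=2\zeta$,
$$W'(q_1)-W(q_0)=(\eta+\zeta)(q_1-q_0)-\zeta\in[-\zeta,\zeta].$$
Both probabilities lie in $[\alpha-\zeta,\,1-\alpha+\zeta]$. With (3), we obtain
$$\frac{\zeta^2}{2}\le E(\mathcal R)\le\frac{\zeta^2}{8(\alpha-\zeta)(1-\alpha+\zeta)}. \tag{10}$$
Now let $\alpha\uparrow1/2$ in (9) and (10). ∎

### A. Illustrative Examples

We take two parameter sets from [1] and regard the local decision there as a binary observation.

First let $P_d=0.8$ and $P_f=0.1$. The analysis of the majority rule in [1] requires $\alpha<0.375$, and less for finite $N$. Theorem 2 gives $\alpha_1=7/17$ and $\alpha_2=7/15$. The design (8) uses the probabilities $10/13$, $2/13$ and $1/13$, and its error decays exponentially for every $\alpha<1/2$.

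Next let $P_d=0.6$, $P_f=0.4$, $P_0=0.4$ and $\alpha=0.4$. Here $\alpha_1=1/6$ and $\alpha_2=1/4$. Every design on two thresholds therefore has worst-case error at least $0.24$, however large $N$ is. The strategy-aware exponent is $C^*\approx8.0\times10^{-4}$. With three thresholds, (10) gives
$$2.46\times10^{-4}\le E(\mathcal R)\le2.63\times10^{-4}.$$

Finally, consider a mean shift in Gaussian noise. As the shift tends to zero, so does $\Delta$, and the limit in Theorem 5 tends to $1/4$. For threshold rules, the constant of Theorem 4 is thus also approached in this standard model.

## VII. Secret Complementation of Local Decisions

Theorem 5 concerns threshold rules. For some models, allowing the complement of a threshold rule removes the loss.

**Theorem 6.** *Let $0<\alpha<1/2$.*

*(i) Let $(P_f,P_d)\in\mathcal R$ satisfy $P_f\le1/2\le P_d$. Give each node this rule or its complement, independently and with equal probabilities. Let the FC undo the complements and apply the $K$-out-of-$N$ rule that is optimal against the attack $(1,1)$. Then, for every $N$, no general attack causes a larger $P_E$ than $(1,1)$. In particular, $E(\mathcal A)=C^*$ if such a point attains (4).*

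*(ii) If (4) has a unique maximizer $q^*$, and $q^*_1<1/2$ or $q^*_0>1/2$, then $E(\mathcal A)<C^*$.*

*Proof.* (i) Let $z_i$ be the decision before complementation, and let $\mathcal B$ be the set of Byzantines. The vector $\mathbf v$ is uniform and independent of the hypothesis, $\mathbf z$ and $\mathcal B$. So the set $\mathcal F=\{i:u_i\ne v_i\}\subseteq\mathcal B$ is independent of $\mathbf z$, given the hypothesis and $\mathcal B$.

The FC recovers $z_i$ off $\mathcal F$ and $1-z_i$ on $\mathcal F$. Under $H_0$, given $(\mathcal B,\mathcal F)$, these bits are independent, with means $P_f$ and $1-P_f\ge P_f$ respectively. Their sum is stochastically largest when $\mathcal F=\mathcal B$. Under $H_1$, since $1-P_d\le P_d$, it is stochastically smallest when $\mathcal F=\mathcal B$. Thus $(1,1)$ maximizes both conditional errors.

If the point attains (4), the Chernoff bound gives $P_E\le e^{-NC^*}$. Theorem 3(ii) then gives $E(\mathcal A)\ge C^*$.

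(ii) Suppose that $q_1^*<1/2$. Let $W_t(p)=W^*(p)-t(1-2p)$, which has both parameters equal to $\alpha-t$. By convexity and reflection symmetry,
$$E(\mathcal A)\le\max_{q\in\mathcal R}C\big(W^*(q_0),W_t(q_1)\big).$$
Choose a compact neighborhood $U$ of $q^*$ in $\mathcal R$ on which $q_0<q_1<1/2$. For small $t>0$, we have $W^*(q_0)<W_t(q_1)<W^*(q_1)$ throughout $U$. The function $C(x,\cdot)$ is convex and vanishes only at $x$, so it is strictly increasing to the right of $x$. Hence the maximum over $U$ is below $C^*$.

On the closure of $\mathcal R\setminus U$, the maximum is below $C^*$ at $t=0$, by uniqueness. It stays below $C^*$ for small $t$, by uniform continuity.

If $q_0^*>1/2$, the same argument applies to the pair $(W_t,W^*)$. ∎

Part (i) makes the attack of Theorem 1 one half of a saddle point at every network size. It applies to both numerical examples of Section VI.

## VIII. Conclusion and Future Work

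We determined how close an FC that does not know the attack can come to a strategy-aware FC, for one-bit reports, independently placed Byzantines and local rules hidden from the attacker. Three thresholds recover a quarter of the error exponent for every $\alpha\in(0,1/2)$. For each such $\alpha$, a quarter is the best guarantee that holds for all observation models.

The corresponding constant for multi-bit reports remains to be found. Other questions are the effect of feedback from the FC, and the best fraction of $C^*$ that a single design can guarantee for all values of $\alpha$ at once.

## Appendix A: Proof of Theorem 3(ii)

We first recall a standard change-of-measure bound. Let $\mathsf P$ and $\mathsf P'$ be product laws on $\{0,1\}^N$ with means $x_i,y_i\in[\xi,1-\xi]$, where $\xi>0$. Then the two error probabilities of any test between them have sum at least
$$\frac12\exp\Big(-\max_{0\le s\le1}\sum_ic_s(x_i,y_i)-\sqrt{2N}\,\ln\frac1\xi\Big). \tag{11}$$

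To see this, let $\Lambda=\ln(\mathsf P'/\mathsf P)$ and $g(s)=\sum_ic_s(x_i,y_i)$. The function $g$ is concave with $g(0)=g(1)=0$, so it has a maximizer $s\in(0,1)$ with $g'(s)=0$. Under the product law $\mathsf P_s=e^{s\Lambda+g(s)}\mathsf P$, the variable $\Lambda$ has mean zero and variance at most $N\ln^2(1/\xi)$. By Chebyshev's inequality, $|\Lambda|\le\sqrt{2N}\ln(1/\xi)$ with $\mathsf P_s$-probability at least $1/2$. The sum of the errors is at least $\sum_{\mathbf u}\min\{\mathsf P,\mathsf P'\}$, and $\min\{\mathsf P,\mathsf P'\}\ge e^{-g(s)-|\Lambda|}\mathsf P_s$. This proves (11).

Now fix $\delta\in(0,1)$ and put $\mathcal W_\delta=\{(1-\delta)W+\delta W^*:W\in\mathcal W\}$. These maps send $[0,1]$ into $[\delta\alpha,1-\delta\alpha]$. For an assignment $\mathbf t=(q^1,\dots,q^N)\in\mathcal Q^N$, define
$$G(s;W,W')=\frac1N\sum_ic_s\big(W(q^i_0),W'(q^i_1)\big)$$
on $[0,1]\times\mathcal W_\delta^2$. It is continuous, concave in $s$ and convex in $(W,W')$.

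For each $s\in(0,1)$, mix the minimizing pair in (5) with $(W^*,W^*)$. Convexity gives $\min_{W,W'}G\le E(\mathcal Q)+\delta C^*$. The same bound holds at $s=0$ and $s=1$, where $G=0$. By the minimax theorem, some pair in $\mathcal W_\delta^2$ has $\max_sG\le E(\mathcal Q)+\delta C^*$.

This pair depends on $\mathbf t$, which the attacker does not know. However, $c_s(x,y)$ is uniformly continuous on $[0,1]\times[\delta\alpha,1-\delta\alpha]^2$. So there is a finite set $\mathcal G\subset\mathcal W_\delta$, independent of $N$ and $\mathbf t$, such that some pair in $\mathcal G^2$ has $\max_sG\le E(\mathcal Q)+\delta C^*+\delta$. By (11), for every $\mathbf t$,
$$\sum_{W\in\mathcal G}\big[Q_F(W\mid\mathbf t)+1-Q_D(W\mid\mathbf t)\big]\ge\frac12\exp\Big(-N\big(E(\mathcal Q)+\delta C^*+\delta\big)-\sqrt{2N}\ln\frac1{\delta\alpha}\Big).$$
Average over $\mathbf t$. Some single attack $W\in\mathcal G$ then has $P_E$ at least $\min\{P_0,P_1\}/|\mathcal G|$ times the right side. Letting $N\to\infty$ and then $\delta\to0$ completes the proof. ∎

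## Appendix B: Proof of Inequality (7)

Fix $t\in[0,\tau)$ and write $x=x(t)$ and $y=y(t)$. Then $\alpha\le x<y\le1-\alpha$. Let
$$\theta(z)=\ln\frac z{1-z},\qquad L=\theta(y)-\theta(x)>0,$$
and define $r\in(x,y)$ by $\theta(r)=(1-s)\theta(x)+s\theta(y)$. With $B(\theta)=\ln(1+e^\theta)$,
$$c_s(x,y)=(1-s)B(\theta(x))+sB(\theta(y))-B(\theta(r)). \tag{12}$$
We have $B'(\theta(z))=z$, and $B''(\theta(z))=z(1-z)\ge\sigma^2$ for $z\in[\alpha,1-\alpha]$. Hence
$$\psi(t)^2=c_s(x,y)\ge\tfrac12\,s(1-s)\,\sigma^2L^2 . \tag{13}$$

Differentiating (12) along the path gives
$$-\frac{d}{dt}c_s(x,y)=q_0\,\frac{(1-s)(r-x)}{x(1-x)}+(1-q_1)\,\frac{s(y-r)}{y(1-y)} .$$
Now $dz/d\theta=z(1-z)$, which is at most $r(1-x)$ on $[x,r]$ and at most $y(1-r)$ on $[r,y]$. In the variable $\theta$, these intervals have lengths $sL$ and $(1-s)L$. Therefore
$$r-x\le sL\,r(1-x),\qquad y-r\le(1-s)L\,y(1-r),$$
and so
$$-\frac{d}{dt}c_s(x,y)\le s(1-s)L\Big[q_0\,\frac rx+(1-q_1)\,\frac{1-r}{1-y}\Big]. \tag{14}$$

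Since $x\ge W^*(q_0)$ and $y\le W^*(q_1)$, we have $\eta q_0\le x-\alpha$ and $\eta(1-q_1)\le1-y-\alpha$. Using $r\ge x$ and $1-r\ge1-y$, we get
$$\eta q_0\,\frac rx\le r-\alpha\frac rx\le r-\alpha,$$
$$\eta(1-q_1)\frac{1-r}{1-y}\le1-r-\alpha\frac{1-r}{1-y}\le1-r-\alpha .$$
The right sides add up to $\eta$, so the bracket in (14) is at most 1. Combining this with (13),
$$-\psi'(t)\le\frac{s(1-s)L}{2\psi(t)}\le\frac1\sigma\sqrt{\frac{s(1-s)}2}=\gamma .\qquad∎$$
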